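Claude

*Autonomous unpublished manuscript*

Research Article

# Quasimonotone or integrable: a dichotomy for extragradient methods on analytic variational inequalities

**Abstract:** Call an operator on an open convex subset of a real Hilbert space *universally solvable* if the extragradient, subgradient extragradient and Tseng methods, with small steps, produce a subsequence converging strongly to a solution of its variational inequality on every compact convex feasible set and in every equivalent inner product. We prove that a real analytic operator with a thin zero set (for example, one of codimension at least three) is universally solvable if and only if it is quasimonotone or integrable. Integrable means that, away from its zeros, the operator is locally a positive multiple of a gradient. A continuously differentiable operator that has a thin zero set and is integrable on no open set is universally solvable if and only if it is quasimonotone. In dimension at least three, an analytic operator is universally solvable after the subtraction of every constant vector if and only if it is monotone or a gradient. The main step is a local obstruction. From a single derivative of the wrong type we construct an inner product and a three-dimensional ellipsoid on which all three methods fail, from suitable starting points, for every constant step in the classical range.

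**Keywords:** variational inequality problem, subgradient extragradient method, quasimonotone operator, Frobenius integrability, necessary conditions for convergence

**MSC 2020:** 47J20, 47H05, 65K15, 37N40, 57R30

## 1 Introduction

This article asks how far quasimonotonicity can be relaxed before extragradient methods stop working. Let $\mathcal E$ be a real Hilbert space, let $\Omega\subset\mathcal E$ be nonempty, open and convex, and let $\mathcal K:\Omega\to\mathcal E$. Each nonempty closed convex set $\mathcal M\subset\Omega$ defines the problem

$$\text{Find } r^*\in\mathcal M\quad\text{such that}\quad\langle\mathcal K(r^*),y-r^*\rangle\ge0,\quad\forall y\in\mathcal M.\tag{VIP}$$

Its solution set is denoted by $\mathrm{VI}(\mathcal M,\mathcal K)$. The following conditions are used where indicated.

($\mathcal K$1) $\mathcal K$ is continuously Fréchet differentiable.

($\mathcal K$2) The zero set $Z=\{x\in\Omega:\mathcal K(x)=0\}$ is *thin*: the convex hull of any three points of $\Omega$ can be moved off $Z$ by arbitrarily small translations.

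($\mathcal K$3) $\mathcal K$ is *analytic*: it satisfies ($\mathcal K$1), and each function $\langle\mathcal K(\cdot),v\rangle$ is real analytic on each finite-dimensional affine section of $\Omega$.

Condition ($\mathcal K$2) holds if $Z$ is empty, if $Z$ is countable and $\dim\mathcal E\ge3$, or if $Z\subset\mathbb R^n$ is covered by countably many submanifolds of codimension at least three.

The operator is *quasimonotone* if

$$\langle\mathcal K(x),y-x\rangle>0\ \Rightarrow\ \langle\mathcal K(y),y-x\rangle\ge0,\qquad\forall x,y\in\Omega.$$

It is *integrable* if, for every $x\notin Z$, the form $\langle\mathcal K'(x)v,w\rangle$ is symmetric on the hyperplane $\mathcal K(x)^\perp$. By the Frobenius theorem, this means that $\mathcal K$ is a positive function times a gradient near each point outside $Z$.

Three classical methods start from $y_n=P_{\mathcal M}(u_n-\rho\mathcal K(u_n))$, where $0<\rho<1/L$ and $L$ is a Lipschitz constant. Korpelevich [17] continues with

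$$u_{n+1}=P_{\mathcal M}(u_n-\rho\mathcal K(y_n)).\tag{1}$$

Censor et al. [6] replace $\mathcal M$ by a half-space $\mathcal E_n$ that contains it:

$$u_{n+1}=P_{\mathcal E_n}(u_n-\rho\mathcal K(y_n)).\tag{2}$$

Tseng [23] omits the second projection:

$$u_{n+1}=y_n+\rho(\mathcal K(u_n)-\mathcal K(y_n)).\tag{3}$$

There are two standard reasons for these methods to work. The first is that the distance to a *Minty solution* decreases. This is a point $r^*\in\mathcal M$ with $\langle\mathcal K(y),y-r^*\rangle\ge0$ for all $y\in\mathcal M$. Such points underlie the theory for monotone and quasimonotone operators [18,24,25], as well as the polynomial-time algorithm of [2]. The second reason is that $\mathcal K$ is a gradient, so that a potential decreases [19].

Rehman et al. [22] proposed four viscosity and inertial versions of (2) for quasimonotone operators. Their test operator $(5-\|u\|)u$ is quasimonotone on the feasible ball. It is also the gradient of $\frac52\|u\|^2-\frac13\|u\|^3$, so both explanations apply to it. This suggests asking whether there is a third one.

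Both properties pass to every convex subset. Moreover, like (VIP) itself, they depend only on the linear forms $\langle\mathcal K(x),\cdot\rangle$, so they survive a change of inner product, that is, preconditioning. We therefore call $\mathcal K$ *universally solvable* if, on every compact convex set and in every equivalent inner product, the methods with small steps produce a subsequence converging strongly to a solution (Definition 3.1). We prove the following.

- Under ($\mathcal K$2) and ($\mathcal K$3), $\mathcal K$ is universally solvable **if and only if it is quasimonotone or integrable** (Theorem 3.9).
- Under ($\mathcal K$1) and ($\mathcal K$2), an operator that is integrable on no open set is universally solvable if and only if it is quasimonotone. Under ($\mathcal K$1) alone, a universally solvable operator is locally of one of the two types on a dense open set (Theorem 3.8).
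- Under ($\mathcal K$3), in dimension at least three, $\mathcal K-p$ is universally solvable for all $p\in\mathcal E$ if and only if $\mathcal K$ is monotone or a gradient (Theorem 3.10).

The necessity statements come from Theorem 3.6, which produces failure for every constant step up to any prescribed multiple of $1/L$, with $L$ measured in the new inner product. Averaging does not repair this failure, nor do sufficiently small viscosity or inertial terms.

The closest converse known to us is John's theorem [15] that Minty solutions exist on all compact convex subsets exactly for properly quasimonotone operators. It describes the reach of one proof technique, whereas our question concerns the algorithms themselves. Divergence and limit cycles have been exhibited for particular operators [1,13,21]. The weak Minty condition [9,21] gives convergence beyond the Minty setting, but it depends on the feasible set and, through its admissible constant, on the inner product.

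A linear ancestor of our obstruction is the theorem of Ostrowski and Schneider [20], by which a matrix that remains semistable under every positive definite scaling has a semidefinite symmetric part. Instability of one solution does not suffice here, because the iterates could move to another solution. The two differential conditions that appear below, semidefiniteness and symmetry on a hyperplane, are familiar from demand theory [14,16].

Sufficiency for quasimonotone operators with a Minty solution, and for gradients, is essentially known. For integrable operators we assume no global potential and use Haefliger's theorem on analytic foliations [12]. The convergence theorems of [22] are not used.

Section 2 collects the tools. Section 3 states the algorithm and proves the theorems. Section 4 computes an exact threshold for a perturbation of the test operator of [22] and gives examples delimiting the hypotheses.

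## 2 Preliminaries

At a point where $\mathcal K$ is differentiable, put

$$T_x=\mathcal K(x)^\perp,\qquad b_x(v,w)=\langle\mathcal K'(x)v,w\rangle,\qquad c_x(v,w)=b_x(v,w)-b_x(w,v).$$

We call $x$ a *twisting point* if $x\notin Z$ and $b_x$ is not symmetric on $T_x$. Equivalently, the alternating form

$$\Phi_x(u,v,w)=\langle\mathcal K(x),u\rangle c_x(v,w)+\langle\mathcal K(x),v\rangle c_x(w,u)+\langle\mathcal K(x),w\rangle c_x(u,v)\tag{4}$$

is nonzero. Thus $\mathcal K$ is integrable exactly when it has no twisting point.

An oriented segment $[x,x']$ is *descending* if

$$\Delta(x,x'):=\max_{z\in[x,x']}\langle\mathcal K(z),x'-x\rangle<0.$$

The function $\Delta$ is continuous when $\mathcal K$ is. A *descending cycle* is a closed polygon all of whose edges are descending.

A *preconditioner* is a bounded, self-adjoint, coercive linear operator $W$ on $\mathcal E$. Put $\langle x,y\rangle_W=\langle Wx,y\rangle$ and $\mathcal F=W^{-1}\mathcal K$. Since $\langle\mathcal F(x),v\rangle_W=\langle\mathcal K(x),v\rangle$, the operator $\mathcal F$ in the new inner product has the same solutions, Minty solutions, descending segments and forms $b_x$ as $\mathcal K$.

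**Lemma 2.1.** [4] *The projection onto a nonempty closed convex set $\mathcal M$ is nonexpansive. A point $y\in\mathcal M$ equals $P_{\mathcal M}(x)$ if and only if $\langle x-y,z-y\rangle\le0$ for all $z\in\mathcal M$.*

**Lemma 2.2.** [10] *Let $\mathcal M$ be compact and convex, and let $G(y)\subset\mathcal M$ be closed for each $y\in\mathcal M$. If $\operatorname{conv}\{y_1,\dots,y_m\}\subset\bigcup_iG(y_i)$ for every finite family in $\mathcal M$, then $\bigcap_{y\in\mathcal M}G(y)\ne\emptyset$.*

**Lemma 2.3.** (Haefliger [12]; see also [5]) *For a real analytic foliation of codimension one on a finite-dimensional real analytic manifold, no closed curve transverse to the leaves is null-homotopic.*

The next two lemmas are versions of known facts; see [7,16] for the first and [3,8] for the second. We include proofs of the forms that we need.

**Lemma 2.4.** *Assume ($\mathcal K$1), and let $b_x$ be positive semidefinite on $T_x$ for every $x\notin Z$. Then $\mathcal K$ is quasimonotone on every convex subset of $\Omega\setminus Z$. If ($\mathcal K$2) holds, it is quasimonotone on $\Omega$.*

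**Proof.** Let $[x,x+v]$ avoid $Z$, and put $\varphi(t)=\langle\mathcal K(x+tv),v\rangle$. At $z=x+tv$, decompose $v=v_0+v_1$ orthogonally, with $v_0\in T_z$. Then $\|v_1\|=|\varphi(t)|/\|\mathcal K(z)\|$, so

$$\varphi'(t)=b_z(v_0,v_0)+b_z(v_0,v_1)+b_z(v_1,v)\ge-c|\varphi(t)|,\qquad t\in[0,1],$$

for some constant $c$. Hence $\varphi(0)>0$ implies $\varphi(1)>0$. Under ($\mathcal K$2), any segment with $\varphi(0)>0$ is a limit of translates that avoid $Z$. Therefore $\varphi(1)\ge0$. □

**Lemma 2.5.** *Let $\mathcal K$ be continuous. Suppose that it is monotone, or that it is quasimonotone and $Z$ has empty interior. Then every nonempty compact convex $\mathcal M\subset\Omega$ has a Minty solution.*

**Proof.** Apply Lemma 2.2 to $G(y)=\{x\in\mathcal M:\langle\mathcal K(y),x-y\rangle\le0\}$. If its hypothesis fails, some convex combination $x=\sum_i\lambda_iy_i$ satisfies $\langle\mathcal K(y_i),x-y_i\rangle>0$ for all $i$. In the monotone case, $\langle\mathcal K(x),x-y_i\rangle>0$ for all $i$, and averaging gives $0>0$.

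In the other case, translate all these points slightly within $\Omega$ so that $\mathcal K(x)\ne0$. For small $t>0$, the points $y_i'=y_i+t\mathcal K(x)$ still satisfy $\langle\mathcal K(y_i'),x-y_i'\rangle>0$. Quasimonotonicity gives $\langle\mathcal K(x),x-y_i'\rangle\ge0$. Averaging yields $-t\|\mathcal K(x)\|^2\ge0$, a contradiction. □

## 3 Main results

We treat the three methods together and allow an additive term that represents viscosity or inertia. In the algorithm and its analysis, norms, inner products and projections refer to $\langle\cdot,\cdot\rangle_W$.

---

**Algorithm 1** (Preconditioned and perturbed extragradient methods)

**Step 0:** Choose a preconditioner $W$, a point $s_1\in\Omega$ and one of the rules (E), (S), (T) below. Put $\mathcal F=W^{-1}\mathcal K$.

**Step 1:** Choose $\rho_n>0$ and compute

$$y_n=P_{\mathcal M}(s_n-\rho_n\mathcal F(s_n)),\qquad \nu_n=s_n-\rho_n\mathcal F(s_n)-y_n,\qquad m_n=\rho_n(\mathcal F(s_n)-\mathcal F(y_n)).$$

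**Step 2:** With $\mathcal E_n=\{z:\langle\nu_n,z-y_n\rangle\le0\}$, compute

$$t_n=\begin{cases}P_{\mathcal M}(s_n-\rho_n\mathcal F(y_n))&\text{(E)},\\ P_{\mathcal E_n}(s_n-\rho_n\mathcal F(y_n))&\text{(S)},\\ y_n+m_n&\text{(T)}.\end{cases}$$

**Step 3:** Put $s_{n+1}=t_n+e_n$, where $e_n\in\mathcal E$. Increase $n$ by one and return to **Step 1**.

---

For $W=I$ and $e_n=0$, these are the methods (1)–(3). The algorithms of [22] use rule (S). The viscosity versions have $e_n=\gamma_n(g(s_n)-t_n)$, where $g$ is a contraction. The inertial versions have $\|e_n\|\le\varepsilon_{n+1}+\gamma_{n+1}\|t_n\|$. In both cases the parameters tend to zero, so $e_n\to0$ along bounded runs.

We have $s_n-\rho_n\mathcal F(y_n)=y_n+\nu_n+m_n$, and $y_n$ is the projection of $y_n+\nu_n$ onto both $\mathcal M$ and $\mathcal E_n$. Hence all three rules satisfy

$$\|t_n-y_n\|\le\|m_n\|.\tag{5}$$

**Definition 3.1.** Algorithm 1 *succeeds* on $(\mathcal M,W)$ if there is $\eta>0$ such that every run with

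$$s_1\in\mathcal M,\qquad\rho_n\le\eta,\qquad\lim_n\rho_n>0,\qquad\|e_n\|\le\eta,\qquad e_n\to0$$

stays in $\Omega$, and $\{s_n\}$ has a subsequence converging strongly to a point of $\mathrm{VI}(\mathcal M,\mathcal K)$. The operator is *universally solvable* if the algorithm succeeds for every nonempty compact convex $\mathcal M\subset\Omega$ and every $W$.

The operator *passes the ellipsoid test* if, for every $W$, every three-dimensional solid ellipsoid $\mathcal M\subset\Omega$ and every $s_1\in\mathcal M$, some rule and some constant step give a run with $e_n=0$ and $\inf_n\operatorname{dist}(s_n,\mathrm{VI}(\mathcal M,\mathcal K))=0$. The step must satisfy $\rho L\le1$, where $L$ is the least Lipschitz constant of $\mathcal F$ on $\mathcal M$.

Every universally solvable operator passes the ellipsoid test. We begin with sufficient conditions for success.

**Lemma 3.2.** *Assume ($\mathcal K$1), and let $\mathcal M\subset\Omega$ be nonempty, compact and convex. Suppose that*

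(a) *there is a Minty solution on $\mathcal M$, or*

(b) *$\mathcal M$ contains no descending cycle.*

*Then Algorithm 1 succeeds on $(\mathcal M,W)$ for every $W$. The runs in Definition 3.1 with $e_n\equiv0$ also satisfy $\operatorname{dist}(s_n,\mathrm{VI}(\mathcal M,\mathcal K))\to0$.*

**Proof.** By compactness, there is $r_0>0$ such that the closed $r_0$-neighborhood of $\mathcal M$ lies in $\Omega$, and $\mathcal F$ is $L$-Lipschitz and bounded by some $G$ on it. Put $d_n=\|s_n-y_n\|$. If $s_n$ lies in this neighborhood, then $d_n\le r_0+\eta G$, and (5) gives

$$\|s_{n+1}-y_n\|\le\eta L(r_0+\eta G)+\eta.$$

Choose $\eta$ so that the right side is at most $r_0$ and $\eta L\le1/200$. The run then stays in the neighborhood.

Let $\rho=\lim_n\rho_n$. Any subsequence with $d_n\to0$ has a further subsequence along which $y_n$ and $s_n$ converge to a fixed point of $P_{\mathcal M}(I-\rho\mathcal F)$, that is, to a solution. It therefore suffices to prove that $\liminf d_n=0$, and that $d_n\to0$ when $e_n\equiv0$.

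**Case (a).** Let $r^*$ be a Minty solution. For (E) and (S), Lemma 2.1 and the Minty inequality at $y_n$ give

$$\begin{aligned}\|t_n-r^*\|^2&\le\|s_n-r^*\|^2-\|s_n-t_n\|^2+2\rho_n\langle\mathcal F(y_n),y_n-t_n\rangle\\&=\|s_n-r^*\|^2-d_n^2-\|t_n-y_n\|^2+2\langle\nu_n+m_n,t_n-y_n\rangle,\end{aligned}$$

where $\langle\nu_n,t_n-y_n\rangle\le0$. For (T),

$$\|t_n-r^*\|^2=\|s_n-r^*\|^2-d_n^2+\|m_n\|^2-2\langle\nu_n+\rho_n\mathcal F(y_n),y_n-r^*\rangle,$$

and the last inner product is nonnegative. In every case, $\|t_n-r^*\|^2\le\|s_n-r^*\|^2-d_n^2+\|m_n\|^2$. Consequently,

$$\|s_{n+1}-r^*\|^2\le\|s_n-r^*\|^2-\tfrac12d_n^2+O(\|e_n\|),$$

which proves both assertions.

**Case (b).** If either assertion fails, then $\limsup d_n>0$, and (5) gives

$$\|s_{n+1}-y_n\|\le d_n/100\tag{6}$$

for all large $n$. Discard finitely many indices, so that (6) holds throughout and any two steps differ by a factor of at most two.

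Call $n$ *regular* if $d_n>d_{n-1}/10$. At the other indices $d_n$ decreases geometrically. Hence there are infinitely many regular indices, and $d_n$ does not tend to zero along them.

Let $n$ and $j+1$ be consecutive regular indices, and put $d=d_n$, $x=y_{n-1}$ and $x'=y_j$. By (6), $\|x-s_n\|\le d/10$. For $n<k\le j$, we have $d_k\le d_{k-1}/10$ and $\|y_k-y_{k-1}\|\le0.11d_{k-1}$. Summing gives $\|x'-y_n\|\le d/8$.

Lemma 2.1 says that $\rho_k\langle\mathcal F(s_k),y_k-y\rangle\le\langle s_k-y_k,y_k-y\rangle$ for $y\in\mathcal M$. Taking $(k,y)=(n,x)$ and $(k,y)=(j,y_n)$, we obtain

$$\rho_n\langle\mathcal F(s_n),y_n-x\rangle\le-0.9d^2,\qquad\rho_n\langle\mathcal F(s_j),x'-y_n\rangle\le d^2/40.$$

The second inequality is trivial when $j=n$. The points $s_n$, $s_j$ and all $z\in[x,x']$ lie within $1.1d$ of $y_n$. Replacing both operator values by $\mathcal F(z)$ therefore changes the sum by at most $\frac1{200}(2.2d)(1.1d+d/8)<0.02d^2$. Thus

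$$\rho_n\Delta(x,x')\le-0.8d^2.$$

The points $y_{n-1}$ with $n$ regular are therefore the consecutive vertices of an infinite descending path. Infinitely many of its edges satisfy $\Delta\le-c$ for a fixed $c>0$. By compactness, a sequence $[x_i,x_i']$ of these edges, listed in order of occurrence, has convergent endpoints. For large $i<l$, continuity gives $\Delta(x_l,x_i')<0$. The part of the path from $x_i'$ to $x_l$, followed by $[x_l,x_i']$, is a descending cycle. This contradicts (b). □

**Lemma 3.3.** *An integrable operator satisfying ($\mathcal K$2) and ($\mathcal K$3) has no descending cycle in $\Omega$.*

**Proof.** Suppose that $x_1,\dots,x_m$ is a descending cycle. Let $S$ be the union of the triangles joining $x_1$ to its edges. The cycle is null-homotopic in $S$. Small translations preserve the descending property, and they preserve the disjointness of a compact subset of $\Omega$ from $Z$. Applying ($\mathcal K$2) to one triangle after another, we may assume that $S\cap Z=\emptyset$.

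By compactness, there is a finite-dimensional affine subspace $Y\supset S$ such that the restriction $\omega$ of the one-form $\langle\mathcal K(x),dx\rangle$ to $Y$ is nonzero at each point of $S$. On the open set $Y_0=\{x\in Y\cap\Omega:\omega_x\ne0\}$, the form $d\omega=c_x$ vanishes on $\ker\omega$. By the Frobenius theorem, $\ker\omega$ defines an analytic foliation of codimension one on $Y_0$.

Since $\{v:\omega_x(v)<0\}$ is open and convex, mollifying a periodic parametrization of the polygon gives a smooth closed transversal. It is homotopic to the polygon in $Y_0$, and hence null-homotopic. This contradicts Lemma 2.3. □

Two elementary lemmas prepare the converse.

**Lemma 3.4.** *Let $b$ be a bounded bilinear form on a Hilbert space $T$ that is neither symmetric nor positive semidefinite. For each $a>0$ there are linearly independent $v,w\in T$ such that*

$$b(v,v)=-1,\qquad b(v,w)=a,\qquad b(w,v)=-a.$$

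**Proof.** The set $\{v:b(v,v)<0\}$ is nonempty and open, while $\{v:b(v,\cdot)=b(\cdot,v)\}$ is a proper subspace. Choose $v$ in the first set and outside the second, with $b(v,v)=-1$. Choose $w$ with $b(v,w)\ne b(w,v)$. Adding a multiple of $v$ to $w$ makes the sum of these two numbers zero without changing their difference. Finally, rescale $w$. □

For $0<a<1$, consider the planar field

$$X(\zeta)=\left(\zeta_1+a\zeta_2-\tfrac12\zeta_1^3,\ -a\zeta_1-\tfrac12a^2\zeta_2\right),\tag{7}$$

an oscillator of FitzHugh type [11]. Write $X^\lambda=\operatorname{diag}(\lambda,1)X$ and $N(\zeta)=2(\zeta_1+a\zeta_2)^2+a^2\zeta_2^2$.

**Lemma 3.5.** *There are $\alpha,\theta_0>0$ and $R\ge1$, depending only on $a$, such that $\Lambda=\{\zeta:N(\zeta)\ge\alpha,\ |\zeta|\le R\}$ has nonempty interior and*

$$\zeta+\theta(X^\lambda(\zeta)+\xi)\in\Lambda$$

*whenever $\zeta\in\Lambda$, $\lambda\in[a,1]$, $0<\theta\le\theta_0$ and $|\xi|\le\theta_0$.*

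**Proof.** Uniformly for $\lambda\in[a,1]$, direct calculation gives

$$\langle\nabla N,X^\lambda\rangle=4(\lambda-a^2)(\zeta_1+a\zeta_2)^2+a^4\zeta_2^2+O(|\zeta|^4)$$

and

$$\langle\zeta,X^\lambda\rangle\le2\zeta_1^2-\tfrac a2\zeta_1^4-\tfrac{a^2}4\zeta_2^2.$$

The first expression is positive on $\{N=\alpha\}$ for small $\alpha$. The second is negative on $\{|\zeta|=R\}$ for large $R$. Near these two curves, the assertion follows from Taylor's formula and compactness. Elsewhere in $\Lambda$, a sufficiently short step cannot reach the boundary. □

The idea of the next proof is to let the curvature of the feasible set cancel almost all of one negative direction of $b_x$. After the other directions are slowed down, the remaining motion is the oscillator (7), even when the step is large.

**Theorem 3.6.** *Let $\mathcal K$ be locally Lipschitz and Fréchet differentiable at a point $x_0\notin Z$. Suppose that $b_{x_0}$ is neither symmetric nor positive semidefinite on $T_{x_0}$. For every $C\ge1$ there exist a preconditioner $W$, a three-dimensional solid ellipsoid $\mathcal M\subset\Omega$, a compact convex set $\Gamma\subset\mathcal M\setminus\mathrm{VI}(\mathcal M,\mathcal K)$, a point $\bar s\in\Gamma$ and $\eta>0$ with the following property.*

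*Let $L$ be the least Lipschitz constant of $\mathcal F$ on $\mathcal M$. Every run of Algorithm 1 with*

$$\rho_nL\le C,\qquad\rho_n\le C\rho_{n+1},\qquad\|s_1-\bar s\|\le\eta\rho_1,\qquad\|e_n\|\le\eta\rho_n\tag{8}$$

*stays in $\Omega$ and satisfies*

$$y_n\in\Gamma\quad\text{for all }n,\qquad\inf_n\operatorname{dist}(s_n,\mathrm{VI}(\mathcal M,\mathcal K))>0.$$

*In particular, all convex combinations of the $y_n$ stay a fixed positive distance from the solution set.*

**Proof.** Translate so that $x_0=0$, and put $a=1/(1+2C)$. Take $v,w\in T_0$ from Lemma 3.4, and $\Lambda,\alpha,R$ from Lemma 3.5. We first choose a small $\varepsilon>0$, and then a small $\delta\in(0,\varepsilon^3]$. Constants in $O(\cdot)$ are independent of $\varepsilon$, $\delta$, the steps and $n$.

**Part 1: The inner product.** In the original inner product, let $k_0=\mathcal K(0)/\|\mathcal K(0)\|^2$ and $U=\{v,w,k_0\}^\perp$. Define

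$$\|\tau_1v+\tau_2w+\tau_3k_0+u\|_W^2=\tau_1^2+\varepsilon^{-2}(\tau_2^2+\tau_3^2+\|u\|^2),\qquad u\in U.$$

From now on we use this norm and omit the subscript. The vectors $v_1=v$, $v_2=\varepsilon w$ and $v_3=\varepsilon k_0$ are orthonormal. Identify $V=\operatorname{span}\{v_1,v_2\}$ with $\mathbb R^2$. Let $\Pi$ be the orthogonal projection onto $\mathbb Rv_1$, and put $A=\mathcal F'(0)$.

A unit vector orthogonal to $v_1$ has original norm $O(\varepsilon)$. Since $\langle Ax,x'\rangle=b_0(x,x')$, we obtain

$$\mathcal F(0)=\varepsilon v_3,\qquad\|A+\Pi\|=O(\varepsilon),\qquad B:=P_VA|_V=\begin{pmatrix}-1&-a\varepsilon\\a\varepsilon&\beta\varepsilon^2\end{pmatrix},\tag{9}$$

where $\beta=b_0(w,w)$. For small $\delta$, the ball $\|x\|\le(R+1)\delta$ lies in $\Omega$, and on this ball

$$\|\mathcal F(x)-\varepsilon v_3-Ax\|\le\varepsilon^2\delta.\tag{10}$$

**Part 2: The feasible set.** Let $Q=\operatorname{diag}(1-\varepsilon,\ a^2\varepsilon/2)$ and $q(\zeta)=\langle Q\zeta,\zeta\rangle$. Define

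$$\mathcal M_0=\{(\zeta,k):\varepsilon q(\zeta)+(1-\varepsilon k)^2\le1\},\qquad\mathcal M=\left\{\delta\zeta+\tfrac{\delta^2}{\varepsilon}kv_3:(\zeta,k)\in\mathcal M_0\right\}.$$

For small $\delta$, the ellipsoid $\mathcal M$ lies in $\Omega$. Its lower boundary is parametrized by

$$\sigma(\zeta)=\delta\zeta+\tfrac{\delta^2}{\varepsilon}\psi(\zeta)v_3,\qquad\psi(\zeta)=\varepsilon^{-1}\left(1-\sqrt{1-\varepsilon q(\zeta)}\right).$$

An outer normal at $\sigma(\zeta)$ is $\delta\nabla\psi(\zeta)-\varepsilon v_3$. Since $\nabla\psi=Q\zeta/\sqrt{1-\varepsilon q}$, on the disc $|\zeta|\le R+1$ we have $\psi=O(1)$, $\nabla\psi=O(1)$ and

$$\nabla^2\psi=\Pi+O(\varepsilon),\qquad B\zeta+\nabla\psi(\zeta)=-\varepsilon X(\zeta)+O(\varepsilon^2).\tag{11}$$

The points $\sigma(\pm1,0)$ differ by $2\delta v_1$, and $\|Av_1\|\ge1$. Thus (10) gives $L\ge1/2$, and all steps in (8) satisfy $\rho_n\le2C$.

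**Part 3: Location of the solutions.** Let $x,x'\in\mathcal M$ have coordinates $(\zeta,k)$ and $(\zeta',k')$. For fixed $\varepsilon$, differentiability at zero gives

$$\delta^{-2}\langle\mathcal F(x),x'-x\rangle\longrightarrow\langle B\zeta,\zeta'-\zeta\rangle+k'-k\qquad(\delta\to0),\tag{12}$$

uniformly on $\mathcal M_0\times\mathcal M_0$. The limit operator $(B\zeta,1)$ never vanishes. A solution of its variational inequality on $\mathcal M_0$ is therefore a boundary point at which

$$(B+\tau Q)\zeta=0,\qquad\tau(1-\varepsilon k)=1$$

for some $\tau>0$. Since $k\ge0$, we have $\tau\ge1$. Now

$$\det(B+\tau Q)=a^2\varepsilon^2+\big(\tau(1-\varepsilon)-1\big)\big(\beta\varepsilon^2+\tau a^2\varepsilon/2\big).$$

The last factor is positive for small $\varepsilon$. If the preceding factor is negative, it is at least $-\varepsilon$ and $\tau<1/(1-\varepsilon)$, so the determinant is at least $a^2\varepsilon^2/2-O(\varepsilon^3)$. The determinant is thus positive for every $\tau\ge1$. The only solution of the limit problem is $(0,0)$.

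Let $\kappa>0$ be the minimum of $\psi$ over $\{N\ge\alpha/2,\ \varepsilon q\le1\}$. It does not depend on $\delta$. Let $\Gamma$ be the part of $\mathcal M$ where $k\ge\kappa$. The minimum over $(\zeta',k')$ of the right side of (12) is continuous and negative on the compact set $\mathcal M_0\cap\{k\ge\kappa\}$. Hence $\Gamma$ contains no solution when $\delta$ is small. Moreover,

$$x\in\mathcal M,\quad N(P_Vx/\delta)\ge\alpha/2\quad\Longrightarrow\quad x\in\Gamma.\tag{13}$$

**Part 4: One projection.** For $0<\rho\le2C$, put

$$\ell=\rho\varepsilon\delta,\qquad D=\operatorname{diag}\left(\tfrac1{1+\rho},1\right).$$

Thus $D=(I+\rho\Pi)^{-1}$ on $V$. Call $s$ *trapped for $\rho$* if

$$s=\sigma(\zeta)+\xi,\qquad\zeta\in\Lambda,\qquad\xi\perp V,\qquad\|\xi\|\le\ell.$$

Fix such a point and write $X=X(\zeta)$. We claim that, if $z\in V$, $|z|\le|X|$ and

$$f=\varepsilon v_3+\delta A\zeta-\varepsilon\delta z+O(\varepsilon^2\delta),\tag{14}$$

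then

$$P_{\mathcal M}(s-\rho f)=\sigma(\zeta)+\ell D(X+z)+O(\varepsilon\ell).\tag{15}$$

Put $\zeta'=\zeta+\rho\varepsilon D(X+z)$. Then $\sigma(\zeta')=\sigma(\zeta)+\ell D(X+z)+O(\rho\delta^2)$, and $\rho\delta^2\le\varepsilon^2\ell$. By (11), the $V$-component of $s-\rho f-\sigma(\zeta')$ equals

$$\begin{aligned}\delta(\zeta-\zeta')+\rho\delta\nabla\psi(\zeta)+\ell(X+z)+O(\varepsilon\ell)&=\rho\delta\big[\nabla\psi(\zeta)+\Pi(\zeta'-\zeta)\big]+O(\varepsilon\ell)\\&=\rho\delta\nabla\psi(\zeta')+O(\varepsilon\ell).\end{aligned}$$

Its $v_3$-coordinate is $-\rho\varepsilon+O(\rho\delta)$. Write this as $-\rho\varepsilon\tau$, where $\tau=1+O(\varepsilon^2)>0$. For some $u\in U$, it follows that

$$s-\rho f=\sigma(\zeta')+\Big[\rho\tau\big(\delta\nabla\psi(\zeta')-\varepsilon v_3\big)+u\Big]+O(\varepsilon\ell).$$

The vector in brackets lies in the normal cone of $\mathcal M$ at $\sigma(\zeta')$. Lemma 2.1 now gives (15).

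**Part 5: One iteration.** Suppose that $s=s_n$ is trapped for $\rho=\rho_n$, and omit the index $n$. By (9) and (10), $\mathcal F(s)$ has the form (14) with $z=0$. Hence

$$y=\sigma(\zeta)+\ell DX+O(\varepsilon\ell).$$

In particular, $P_Vy/\delta=\zeta+O(\varepsilon)$, so $y\in\Gamma$ by (13).

Using (9) and (10) again, we see that $\mathcal F(y)$ has the form (14) with $z=\rho\Pi DX$. Therefore

$$m=\rho\ell\,\Pi DX+O(\varepsilon\ell),\qquad y+m=\sigma(\zeta)+\ell X+O(\varepsilon\ell).$$

This computes $t$ for rule (T).

For rule (S), we have $\nu=-\rho\varepsilon v_3+O(\rho\delta)$, so $\nu/\|\nu\|=-v_3+O(\varepsilon^2)$. The component $m^0$ of $m$ orthogonal to $\nu$ therefore satisfies $m-m^0=O(\varepsilon\ell)$. Since $P_{\mathcal E_n}(y+\nu+m^0)=y+m^0$, nonexpansiveness gives $t=y+m+O(\varepsilon\ell)$.

For rule (E), apply (15) with $z=\rho\Pi DX$. In all three cases,

$$t=\sigma(\zeta)+\ell X^\lambda(\zeta)+O(\varepsilon\ell),\tag{16}$$

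where $\lambda=1$ for (S) and (T), and $\lambda=(1+2\rho)/(1+\rho)^2$ for (E). Always $a\le1/(1+\rho)\le\lambda\le1$.

Set $\eta=\varepsilon^2\delta$. Then $\|e_n\|\le\varepsilon\ell$, so $s_{n+1}$ also has the form (16). Its $V$-component is $\delta\zeta^+$, where

$$\zeta^+=\zeta+\rho\varepsilon\big(X^\lambda(\zeta)+O(\varepsilon)\big).$$

By Lemma 3.5, $\zeta^+\in\Lambda$ for small $\varepsilon$. The vector $s_{n+1}-\sigma(\zeta^+)$ is orthogonal to $V$ and has norm $O(\varepsilon\ell)$. Since $\rho_n\le C\rho_{n+1}$, this norm is at most $\rho_{n+1}\varepsilon\delta$ for small $\varepsilon$. Thus $s_{n+1}$ is trapped for $\rho_{n+1}$.

Finally, take $\bar s=\sigma(\bar\zeta)$ for a fixed interior point $\bar\zeta$ of $\Lambda$. For small $\varepsilon$, every $s_1$ allowed by (8) is trapped for $\rho_1$. By induction, $y_n\in\Gamma$ and $N(P_Vs_n/\delta)\ge\alpha$ for all $n$. By (13), every solution $x$ satisfies $N(P_Vx/\delta)<\alpha/2$. This gives the required positive distance. □

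**Remark 3.7.** (i) The obstruction applies to the four algorithms of [22]. Suppose that $\mathcal F$ is $L'$-Lipschitz on $\mathcal E$ and that their step parameters satisfy $\rho_1+\sum_n\varphi_n\le1/L'$. Their rules, with parameter $\mu\in(0,1)$, give $\min\{\rho_1,\mu/L'\}\le\rho_n\le1/L'$ and $\rho_{n+1}\ge\mu\rho_n$. Take $C=1/\mu$ and start at $\bar s$. Then (8) holds inductively as soon as $\sup_n\gamma_n$ and $\sup_n\varepsilon_n$ are small enough.

(ii) For a given positive lower bound on the steps, failure persists on every closed convex set $\mathcal M'$ sufficiently close to $\mathcal M$ in the Hausdorff distance $d_H$. This includes polytopes. Indeed, Lemma 2.1 gives

$$\|P_{\mathcal M}x-P_{\mathcal M'}x\|^2\le d_H(\mathcal M,\mathcal M')\big(\operatorname{dist}(x,\mathcal M)+\operatorname{dist}(x,\mathcal M')\big).$$

This error is absorbed in (15), and the strict inequalities of Part 3 persist near $\Gamma$.

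**Theorem 3.8.** *Let $\mathcal K$ satisfy ($\mathcal K$1).*

(i) *If $\mathcal K$ passes the ellipsoid test, then the open balls on which it is quasimonotone or integrable have dense union in $\Omega$.*

(ii) *Suppose that ($\mathcal K$2) holds and that $\mathcal K$ is integrable on no nonempty open set. Then universal solvability, passing the ellipsoid test, and quasimonotonicity on $\Omega$ are equivalent.*

**Proof.** Let $O$ be the set of $x\notin Z$ at which $b_x$ is not positive semidefinite on $T_x$. This set is open, since a negative direction in $T_x$ remains negative after projection onto a nearby hyperplane $T_{x'}$. If $\mathcal K$ passes the ellipsoid test, Theorem 3.6 with $C=1$ shows that $O$ contains no twisting point.

For (i), consider any open ball in $\Omega$. If it meets $O$, it contains a ball on which $\mathcal K$ is integrable. If it is contained in $Z$, there is nothing to prove. Otherwise, it contains a ball disjoint from $O\cup Z$, and Lemma 2.4 applies on that ball.

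In (ii), twisting points are dense. If $\mathcal K$ passes the test, then $O$ is empty, and $\mathcal K$ is quasimonotone by Lemma 2.4. If $\mathcal K$ is quasimonotone, then Lemma 2.5 applies, because a thin set has empty interior. Lemma 3.2(a) gives universal solvability, which in turn implies the test. □

**Theorem 3.9.** *Let $\mathcal K$ satisfy ($\mathcal K$2) and ($\mathcal K$3). The following are equivalent:*

(a) *$\mathcal K$ is universally solvable;*

(b) *$\mathcal K$ passes the ellipsoid test;*

(c) *$\mathcal K$ is quasimonotone on $\Omega$ or integrable on $\Omega$.*

*When they hold, the runs in Definition 3.1 with $e_n\equiv0$ satisfy $\operatorname{dist}(s_n,\mathrm{VI}(\mathcal M,\mathcal K))\to0$ for every nonempty compact convex $\mathcal M\subset\Omega$ and every $W$.*

**Proof.** Clearly (a) implies (b). Assume (b), and suppose that $\mathcal K$ is not integrable. Then $\Phi_{x_0}(u,v,w)\ne0$ for some $x_0,u,v,w$. For any $x\in\Omega$, the function $z\mapsto\Phi_z(u,v,w)$ is analytic along $[x_0,x]$, so it has only finitely many zeros there. Twisting points are therefore dense, and Theorem 3.8(ii) gives quasimonotonicity.

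If (c) holds, then (a) and the last assertion follow from Lemma 3.2. We use Lemma 2.5 in the quasimonotone case and Lemma 3.3 in the integrable case. □

**Theorem 3.10.** *Let $\dim\mathcal E\ge3$, and let $\mathcal K$ satisfy ($\mathcal K$3). Then $\mathcal K-p$ is universally solvable for every $p\in\mathcal E$ if and only if $\mathcal K$ is monotone or is the gradient of a function on $\Omega$.*

**Proof.** Suppose that all the operators $\mathcal K-p$ are universally solvable. If some $b_x$ were neither symmetric nor positive semidefinite on $\mathcal E$, Lemma 3.4 would give a plane on which it is neither. Choose $p$ so that $\mathcal K(x)-p$ is a nonzero vector orthogonal to this plane. Theorem 3.6, applied to $\mathcal K-p$, gives a contradiction.

Thus each $b_x$ is symmetric or positive semidefinite. If all are symmetric, then $\mathcal K$ is a gradient by the Poincaré lemma. Otherwise, analyticity makes $b_x$ nonsymmetric on a dense set. It is positive semidefinite on that set, and hence everywhere, so $\mathcal K$ is monotone.

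Conversely, both classes are preserved by subtracting constants. For monotone operators, use Lemmas 2.5 and 3.2(a). A gradient has no descending cycle, so Lemma 3.2(b) applies. □

## 4 Illustrations

The examples in this section are verified analytically. The first two use the following observation. Suppose that $c_x=c$ is constant and nonzero, and choose $v,w$ with $c(v,w)=1$. By (4), at every non-twisting point $\mathcal K(x)$ lies in the fixed plane spanned by the vectors representing $c(w,\cdot)$ and $c(\cdot,v)$.

**Example 4.1.** Let $\mathcal E=\ell_2$ and $\Omega=\{u:\|u\|<3\}$. Add a bounded skew-adjoint operator $S\ne0$ to the test operator of [22]:

$$\mathcal K(u)=(5-\|u\|)u+Su.$$

This operator is neither monotone nor a gradient. We show that

$$\mathcal K\text{ is universally solvable}\iff\|S\|\le2\sqrt2.$$

It satisfies ($\mathcal K$1), and $Z=\{0\}$. By the observation above, its non-twisting points lie in $\bigcup_{2\le\lambda\le5}(\lambda I+S)^{-1}P$ for a fixed plane $P$. This set is $\sigma$-compact and so has empty interior. Theorem 3.8(ii) therefore applies.

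Write $u=r\hat u$ with $\|\hat u\|=1$ and $r>0$, and put $\beta=\|S\hat u\|$. Then $b_u(v,v)=(5-r)\|v\|^2-r\langle\hat u,v\rangle^2$. The maximum of $\langle\hat u,v\rangle^2$ over unit vectors in $T_u$ is $\beta^2/((5-r)^2+\beta^2)$. Hence $b_u$ is positive semidefinite on $T_u$ exactly when

$$(2r-5)\beta^2\le(5-r)^3.$$

This holds throughout $\Omega\setminus\{0\}$ if and only if $\|S\|^2\le8$. Lemma 2.4 and the proof of Theorem 3.8(ii) give the claim.

For every $S$, the origin is a Minty solution on each ball centered at zero. Tests on such balls therefore cannot detect the threshold.

**Example 4.2.** Let $\mathcal K(x)=Ax+p$ on $\mathcal E$, where $A$ is bounded, linear and of rank at least three. Then $\mathcal K$ is universally solvable if and only if $A$ is monotone or self-adjoint.

Indeed, $Z$ is empty or a closed affine subspace of codimension at least three, so Theorem 3.9 applies. If $\langle Av,v\rangle<0$, then $t\mapsto\langle\mathcal K(tv),v\rangle$ changes from positive to negative, which excludes quasimonotonicity. If $A\ne A^*$, integrability would confine the range of $\mathcal K$ to a plane.

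In the remaining examples, $(z,h)\in\mathbb R^2\times\mathbb R$, and $J$ is the rotation of $\mathbb R^2$ by a right angle.

**Example 4.3.** Neither hypothesis of Theorem 3.9 can be omitted from the implication (c)⇒(a). Let $\mathcal M$ be the unit disc in the plane $h=0$.

The operator $\mathcal K(z,h)=(-z+Jz,0)$ is analytic and integrable, and its zero set has codimension two. Start rule (E) on the unit circle, with $W=I$, $e_n=0$ and a small constant step. Both points that are projected lie outside the disc, so all iterates remain on the circle. No point of the circle is a solution, because the tangential component of $\mathcal K$ is nonzero there.

Next, let $\Omega=\{|h|<1/8\}$ and $f=h-|z|^2/2$. Choose a smooth function $\chi$ that vanishes on $[-1/4,\infty)$ and has $\chi(-1/2)=1$. Put

$$\mathcal K=\nabla f+\chi(f)\,(Jz/|z|^2,0).$$

This operator is smooth and has no zeros. Its one-form is $df+\chi(f)\,d\vartheta$, where $\vartheta$ is the polar angle, so it is integrable. On the unit circle its planar component is again $-z+Jz$. Rule (E) therefore produces the same iterates and fails.

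**Example 4.4.** Analyticity also cannot be replaced by smoothness in (a)⇒(c). Let $\Omega=\{|z|<1/2\}$. Take a smooth $\chi$ with $0\le\chi'\le1$ that vanishes exactly on $(-\infty,1]$, and define

$$\mathcal K_+=(\chi(h)(z+Jz),1),\qquad\mathcal K_-=\nabla\big(h-\tfrac12\chi(-h)|z|^2\big).$$

Both equal $(0,1)$ for $|h|\le1$. Let $\mathcal K=\mathcal K_+$ for $h\ge0$ and $\mathcal K=\mathcal K_-$ for $h\le0$. Then $\mathcal K$ is smooth and has no zeros. It twists at $(0,2)$ and is not quasimonotone near $(0,-2)$.

For $v=(\zeta,k)$ orthogonal to $\mathcal K_+(z,h)$, we have

$$\langle\mathcal K_+'v,v\rangle=\chi(h)\big(|\zeta|^2-\chi'(h)\langle z+Jz,\zeta\rangle^2\big)\ge0.$$

Thus $\mathcal K_+$ is quasimonotone by Lemma 2.4.

Suppose that a run for $\mathcal K$ as in Definition 3.1 had $\liminf d_n>0$. The proof of Lemma 3.2(b) gives an infinite descending path, which can cross $h=0$ only downward. If the path enters $h\le0$, its tail yields a descending cycle for the gradient $\mathcal K_-$, which is impossible. Otherwise, for small $r_0$ and $\eta$, all late iterates lie in $h>-1$. They then form a run for $\mathcal K_+$, contrary to Lemma 2.5 and the estimate in case (a) of Lemma 3.2. Hence $\mathcal K$ is universally solvable.

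## 5 Conclusion

For analytic operators with a thin zero set, quasimonotonicity and integrability are the only two ways in which the extragradient methods (1)–(3) can succeed on every compact convex set and in every inner product. For continuously differentiable operators with a thin zero set that are nowhere integrable, quasimonotonicity is both necessary and sufficient. In both settings, any failure can already be seen on a three-dimensional ellipsoid, throughout the classical range of steps.

The positive results give a strongly convergent subsequence and, for unperturbed runs, a vanishing distance to the solution set. They do not assert that the whole sequence converges. The classification for a single fixed inner product is a separate problem that is not settled here.
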